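# A Proximal Term Improves the Worst-Case Complexity of the Large-Update Barrier Method for Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Setiono's interior proximal point algorithm adds a quadratic proximal term to the logarithmic barrier function for numerical stability. We show that this term also saves iterations if its weight is adjusted by an explicit rule. When the barrier parameter is halved at an approximately centered point, $O(\sqrt{n\log n})$ full steps restore centrality. This holds if the ratios between the components of that point are polynomial in $n$, and for every linear program if the variables are rescaled once per halving. Without the proximal term, one halving can require $\Omega(n^{2/3})$ Newton steps, however the step lengths in $[0,1]$ are chosen. For self-concordant functions, the same rule gives the regularized Newton method a bound proportional to the square root of the initial gap, up to logarithms of the gap and of a condition number.

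## 1 Introduction

The algorithm of [Setiono, 1990] takes one Newton step on a logarithmic barrier function perturbed by a proximal term, and then moves the proximal center. The perturbation was introduced to improve the conditioning of the linear systems. We ask whether it can also reduce the worst-case number of iterations, and show that it can.

Consider the linear program

$$\min_x\ cx \quad \text{subject to}\quad Ax=b,\ x\ge 0, \tag{1}$$

where $A$ is an $m$ by $n$ matrix of full row rank and $n\ge2$. For $\gamma>0$ let

$$f(x):=\frac{cx}{\gamma}-\sum_{j=1}^n\log x_j,\qquad x\in S^0:=\{x\mid Ax=b,\ x>0\}.$$

Let $X:=\mathrm{diag}(x)$ and let $B$ be a positive diagonal matrix. The proximal Newton step $d(x,\alpha)$ is the solution of

$$\min_d\ \nabla f(x)d+\tfrac12 d\,(X^{-2}+\alpha B)\,d\quad\text{subject to}\quad Ad=0. \tag{2}$$

For $B=I$ this is Setiono's subproblem with proximal parameter $\alpha\gamma$. Any other $B$ amounts to a rescaling of the variables. For $\alpha=0$ it is the projected Newton step of [Gill et al, 1986].

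A large-update method halves $\gamma$ and then works on the new function $f$ until centrality is restored. For $\alpha=0$ the known bound is $O(n)$ steps per halving [Roos & Vial, 1990], [Gonzaga, 1991]. The self-regular primal-dual directions of [Peng et al, 2002] lower this to $O(\sqrt n\log n)$ by replacing the logarithmic proximity function. We keep the logarithmic function and analyze the iteration

$$d^k=d(x^k,\alpha_k),\qquad x^{k+1}=x^k+d^k,\qquad \alpha_{k+1}=10\,\|(X^k)^{-1}d^k\|\,\alpha_k. \tag{3}$$

It solves one linear system per step and needs neither a line search nor a ratio test. With $B$ reset once per halving, it takes $O(\sqrt{n\log n})$ steps per halving.

We also give linear programs on which (3) with $B=I$ meets this bound, while the unperturbed method needs $\Omega(n^{2/3})$ steps for every choice of step lengths in $[0,1]$. The improvement is therefore due to the proximal term. For comparison, the lower bound of [Todd & Ye, 1996] for long-step primal-dual methods is of order $n^{1/3}$. Our results concern the barrier method and do not lower the complexity of linear programming itself. Path-following methods achieve $O(\sqrt n)$ steps per halving [Renegar, 1988], even in wide neighborhoods [Ai & Zhang, 2005].

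Earlier complexity results treat the proximal term as a perturbation that can be tolerated. For example, the method of [Pougkakiotis & Gondzio, 2021] is shown to inherit polynomiality from the underlying interior point method. For self-concordant functions with initial gap $\Delta$, the bounds we know for regularized Newton methods are at least linear in $\Delta$; see for example [Goldfarb et al, 2025].

The closest work is [Dvurechensky & Nesterov, 2024]. It obtains a bound of order $\sqrt\Delta$, up to a logarithm, by moving a target in small increments along the path $\nabla f(x)=t\nabla f(x^0)$. After a barrier update from an exact center, that path is the central path again. Iteration (3) has no moving target. It is the method of [Levenberg, 1944] and [Marquardt, 1963] with a particular rule for the parameter.

Our proof uses three earlier ideas. The gradient norm decreases along exact proximal iterations [Güler, 1991]. The error of a single Newton step on a proximal barrier subproblem can be controlled in a local norm [Monteiro et al, 2015]. The decrease of $f$ can be played against the contraction of a second quantity [Dvurechensky & Nesterov, 2024]. The new ingredient is that second quantity for (3), namely $-\alpha_k\nabla f(x^k)d^k$.

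Section 2 states the algorithm and Section 3 bounds its number of steps. Section 4 contains the lower bounds for the unperturbed method, and Section 5 is a summary.

## 2 Statement of the algorithm

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\mathcal N$ for the null space of $A$. Let

$$\|d\|_x^2:=d\,\nabla^2f(x)\,d,\qquad \|d\|_B^2:=dBd,\qquad \|g\|_x^*:=\max\{gd\mid d\in\mathcal N,\ \|d\|_x\le1\}.$$

Thus $\|d\|_x=\|X^{-1}d\|$. All constants implied by $O$ and $\Omega$ are absolute.

A pair $(x,s)$ with $x\in S^0$ and $s=c-A^tu$ is called *$\gamma$-centered* if

$$\|Xs/\gamma-e\|\le\tfrac12 .$$

In that case $s>0$, the duality gap $xs$ is at most $\frac32n\gamma$, and $\|\nabla f(x)\|_x^*\le\frac12$. The multiplier of (2) supplies a vector $s=c-A^tu$ such that

$$Xs/\gamma-e=-(I+\alpha BX^2)X^{-1}d(x,\alpha). \tag{4}$$

A number $\alpha>0$ is called *admissible* at $x$ if $\|X^{-1}d(x,\alpha)\|_4\le\frac14$. This holds in particular if $\|d(x,\alpha)\|_x\le\frac14$, that is, if the step stays in the ellipsoid $E(0.25)$ of [Setiono, 1990].

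**Algorithm FIPP (full-step interior proximal point):**

- **Initialization**
  Choose $\gamma>0$, $B$, $x^0\in S^0$ and an $\alpha_0$ that is admissible at $x^0$. Set $k=0$.

- **Iterations**
  Compute $d^k:=d(x^k,\alpha_k)$, the vector $s^k$ of (4), and $\sigma_k:=\|d^k\|_{x^k}$.

- **Termination**
  If $(x^k,s^k)$ is $\gamma$-centered, stop. Otherwise:
  1. Take the step $x^{k+1}:=x^k+d^k$.
  2. Choose any $\alpha_{k+1}\le10\sigma_k\alpha_k$ that is admissible at $x^{k+1}$.
  3. Increase $k$ by one and repeat Iterations.

We call $\alpha_{k+1}=10\sigma_k\alpha_k$ the *default value*. Lemma 3 shows that it is always admissible, so no search is needed. Smaller values give longer steps, and our bounds cover them too. In contrast to the original algorithm, $\alpha_k$ may increase, and $\gamma$ is held fixed until the stopping test is met.

## 3 Complexity of FIPP

The bound rests on four lemmas. The first is linear algebra.

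**Lemma 1** *Let $\alpha>0$ and let $d$ minimize $gd+\frac12\|d\|_x^2+\frac\alpha2\|d\|_B^2$ over $\mathcal N$. Suppose that $z\in\mathcal N$ and that $g=r-Bz$ as linear functions on $\mathcal N$. Then*

$$\|d\|_x\le\|r\|_x^*+\|z\|_x/\alpha, \tag{5}$$

$$\alpha\left(\|d\|_x^2+\alpha\|d\|_B^2\right)\le\|z\|_B^2+\alpha(\|r\|_x^*)^2. \tag{6}$$

*If $\|p\|_x^2\le M\|p\|_B^2$ for all $p\in\mathcal N$, then also*

$$\|d\|_x\le\frac{M}{M+\alpha}\,\|g\|_x^*. \tag{7}$$

**Proof**

Choose coordinates on $\mathcal N$ in which $\|p\|_B^2=\sum p_i^2$ and $\|p\|_x^2=\sum h_ip_i^2$, with $h_i>0$. In the dual coordinates, $(\|r\|_x^*)^2=\sum r_i^2/h_i$ and

$$d_i=-\frac{g_i}{h_i+\alpha}=\frac{z_i-r_i}{h_i+\alpha}.$$

Hence $\sqrt{h_i}\,|d_i|\le|r_i|/\sqrt{h_i}+\sqrt{h_i}\,|z_i|/\alpha$, which gives (5). By the Cauchy–Schwarz inequality,

$$\alpha(h_i+\alpha)d_i^2=\frac{\alpha(z_i-r_i)^2}{h_i+\alpha}\le z_i^2+\frac{\alpha r_i^2}{h_i},$$

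which gives (6). Finally, $\sqrt{h_i}\,|d_i|=\frac{h_i}{h_i+\alpha}|g_i|/\sqrt{h_i}$ and $h_i\le M$ give (7). □

**Lemma 2** *Let $x\in S^0$, $d\in\mathcal N$ and $\|X^{-1}d\|_4\le\frac14$. Put $\sigma:=\|d\|_x$ and $x^+:=x+d$. Then $x^+\in S^0$, and with $r:=\nabla f(x^+)-\nabla f(x)-\nabla^2f(x)d$ we have*

$$\|d\|_{x^+}\le\tfrac43\sigma,\qquad \|r\|_{x^+}^*\le\tfrac19,\qquad (\|r\|_{x^+}^*)^2\le\tfrac1{20}\sigma, \tag{8}$$

$$f(x^+)\le f(x)+\nabla f(x)d+\tfrac23\sigma^2. \tag{9}$$

**Proof**

Let $y:=X^{-1}d$. Since $|y_j|\le\frac14$, we have $x^+\ge\frac34x$. This gives $x^+\in S^0$ and the first inequality. Next,

$$x_j^+r_j=-1+(1+y_j)-y_j(1+y_j)=-y_j^2 .$$

Thus $\|r\|_{x^+}^*\le\|y\|_4^2\le\frac1{16}$, and $(\|r\|_{x^+}^*)^2\le\|y\|_4^4\le\sigma/64$. Inequality (9) follows from

$$y_j-\log(1+y_j)\le\frac{y_j^2}{2(1-|y_j|)}\le\tfrac23y_j^2 .\qquad\square$$

For the iterates of FIPP define

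$$q_k:=\sigma_k^2+\alpha_k\|d^k\|_B^2=-\nabla f(x^k)d^k,\qquad \Phi_k:=\alpha_kq_k .$$

Inequality (10) below is essentially Lemma 4 and Corollary 6 of [Setiono, 1990]. Inequality (11) complements it: for a given step length, the smaller the guaranteed decrease of $f$, the stronger the contraction of $\Phi_k$.

**Lemma 3** *Suppose that FIPP does not stop at iteration $k$. Then $\sigma_k>0$, and the default value gives $\sigma_{k+1}<\frac14$, so it is admissible. For every allowed choice of $\alpha_{k+1}$,*

$$f(x^k)-f(x^{k+1})\ge q_k/3, \tag{10}$$

$$\Phi_{k+1}\le\Big(1-\frac{\sigma_k^2}{2q_k}\Big)\Phi_k. \tag{11}$$

**Proof**

If $\sigma_k=0$, the algorithm stops by (4). Inequality (10) follows from (9) and $\sigma_k^2\le q_k$.

Let $r$ be the vector of Lemma 2 for the step $d^k$. The optimality condition of (2) gives

$$\nabla f(x^{k+1})=r-B(\alpha_kd^k)\quad\text{on }\mathcal N. \tag{12}$$

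We apply Lemma 1 at $x^{k+1}$ with $z=\alpha_kd^k$. For the default value, (5) and (8) give

$$\sigma_{k+1}\le\frac19+\frac43\cdot\frac{\alpha_k\sigma_k}{\alpha_{k+1}}=\frac19+\frac2{15}<\frac14 .$$

For any $\alpha_{k+1}\le10\sigma_k\alpha_k$, (6) and (8) give

$$\Phi_{k+1}\le\alpha_k^2\|d^k\|_B^2+10\sigma_k\alpha_k\cdot\frac{\sigma_k}{20}=\Phi_k-\tfrac12\alpha_k\sigma_k^2,$$

which is (11). □

**Lemma 4** *Let $\mu>0$ and suppose that $\nabla^2f(x)\succeq\mu B$ at all iterates. If FIPP does not stop at iteration $k$ and $10\sigma_k\alpha_k\le\mu$, then it stops at iteration $k+1$.*

**Proof**

For $p\in\mathcal N$ we have

$$|\alpha_kd^kBp|\le\alpha_k\|d^k\|_B\|p\|_B\le\frac{\alpha_k\sigma_k}{\mu}\|p\|_{x^{k+1}}\le\tfrac1{10}\|p\|_{x^{k+1}}.$$

Hence (12) and (8) give

$$\|\nabla f(x^{k+1})\|_{x^{k+1}}^*\le\tfrac19+\tfrac1{10}<\tfrac14. \tag{13}$$

By (5) with $z=0$, it follows that $\sigma_{k+1}<\frac14$. Since $\alpha_{k+1}\le\mu$, the diagonal entries of $I+\alpha_{k+1}B(X^{k+1})^2$ are at most 2. So the vector (4) has norm at most $\frac12$. □

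We now bound the number of steps from an arbitrary interior point.

**Theorem 5** *Let $\Delta\ge1$ satisfy $f(x^0)-\inf_{S^0}f\le\Delta$. Let $0<\mu\le\alpha_0$ satisfy $\nabla^2f(x)\succeq\mu B$ for all $x\in S^0$ with $f(x)\le f(x^0)$. Put $\Lambda:=\log(1500\,\Delta\,\alpha_0/\mu)$. Then FIPP stops after at most*

$$1+\Lambda+25\sqrt{\Delta\Lambda}$$

*steps.*

**Proof**

Suppose that the algorithm does not stop at iterations $0,\dots,K$, where $K\ge1$. It suffices to show that $K\le\Lambda+25\sqrt{\Delta\Lambda}$. By (10), all iterates lie in the level set and

$$\sum_{k<K}q_k\le3\Delta. \tag{14}$$

By Lemma 4, $10\sigma_k\alpha_k>\mu$ for every $k<K$. In particular,

$$\mu<10\sigma_{K-1}\alpha_{K-1}\le\alpha_0\prod_{k<K}(10\sigma_k).$$

Let $J:=\{k<K\mid\sigma_k\ge\frac1{30}\}$. We have $\log(10\sigma_k)\le10\sigma_k-1$ for $k\in J$, and $\log(10\sigma_k)<-1$ for the other $k<K$. Taking logarithms gives

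$$K\le\log(\alpha_0/\mu)+10\sum_{k\in J}\sigma_k. \tag{15}$$

If $J$ is empty we are done. Otherwise let $l$ be its largest element. Then $\Phi_l\ge\alpha_l\sigma_l^2>\mu/300$, while $\Phi_0\le3\Delta\alpha_0$ by (14). Using (11) for $k<l$, and $\sigma_l^2\le q_l$, we get

$$\sum_{k\le l}\frac{\sigma_k^2}{q_k}\le2\log\frac{\Phi_0}{\Phi_l}+1\le2\log\frac{900\,\Delta\alpha_0}{\mu}+1\le2\Lambda .$$

By (14) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{k\in J}\sigma_k\Big)^2\le\Big(\sum_{k\le l}q_k\Big)\Big(\sum_{k\le l}\frac{\sigma_k^2}{q_k}\Big)\le6\Delta\Lambda .$$

Since $10\sqrt6<25$, the result follows from (15). □

After a halving of the barrier parameter, $\Delta$ and $\mu$ can be bounded without reference to $A$, $b$ or $c$.

**Theorem 6** *Let $(x^0,\bar s)$ be $2\gamma$-centered. Let $M$ be the largest of the numbers $1/(B_{jj}(x_j^0)^2)$, and let $M/\kappa$ be the smallest. Then $\alpha_0:=8\sqrt n\,M$ is admissible, and with this value FIPP finds a $\gamma$-centered pair in*

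$$O\big(\sqrt{n\log(n\kappa)}+\log(n\kappa)\big)$$

*steps.*

**Proof**

We have $\|X^0\bar s/\gamma-2e\|\le1$. Therefore

$$\|\nabla f(x^0)\|_{x^0}^*\le\|X^0\bar s/\gamma-e\|\le1+\sqrt n\le2\sqrt n,$$

and (7) gives $\sigma_0\le\frac14$.

Let $\psi(t):=t-1-\log t\ge0$. On $S^0$, the function $f$ differs by a constant from $\sum_j\psi(\bar s_jx_j/\gamma)$. At $x^0$ every argument of $\psi$ lies in $[1,3]$, where $\psi<1$. So we may take $\Delta=n$.

If $f(x)\le f(x^0)$, then $\psi(\bar s_jx_j/\gamma)\le n$ for each $j$. Since $\psi(t)\ge t/2-1$, this gives $\bar s_jx_j/\gamma\le4n$, and hence $x_j\le4nx_j^0$. So we may take $\mu=M/(16n^2\kappa)$. Theorem 5 now applies with $\Lambda=\log(192000\,n^{7/2}\kappa)$. □

**Corollary 7** *Start from a $\hat\gamma$-centered pair $(\hat x,\hat s)$. Halve the barrier parameter $L$ times, running FIPP as in Theorem 6 after each halving. The final duality gap is at most $\frac32n\hat\gamma2^{-L}$, and the total number of steps is as follows.*

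1. *If each run uses $B=(X^0)^{-2}$, where $x^0$ is its own starting point, the total is $O(L\sqrt{n\log n})$.*
2. *If $B=I$ throughout, the total is $O(L(\sqrt{nL'}+L'))$, where $L':=L+\log(n\max_j\hat x_j/\min_j\hat x_j)$.*

**Proof**

In the first case $\kappa=1$. For the second, let $(x,s)$ be $\gamma$-centered with $\gamma\le\hat\gamma$. Since $(x-\hat x)(s-\hat s)=0$,

$$x\hat s+\hat xs=xs+\hat x\hat s\le3n\hat\gamma .$$

Together with $\hat x_j\hat s_j\ge\hat\gamma/2$ and $x_js_j\ge\gamma/2$, this gives

$$\frac{\gamma}{6n\hat\gamma}\le\frac{x_j}{\hat x_j}\le6n .$$

Hence $\log(n\kappa)=O(L')$ in every run. □

**Remark 8** *In the normal form used for the convergence proof in [Setiono, 1990], $e$ is feasible and $ex=n$ is a constraint. There one can take $\hat x=e$, $\hat\gamma=2\|c\|$ and $\hat s=c+\hat\gamma e$, so that $L'=L+\log n$.*

The argument extends beyond linear programs. Let $f$ be a $C^3$ function with positive definite Hessian on an open convex subset of $\mathbb R^n$. It is *self-concordant* if it tends to infinity at the boundary and $|D^3f(x)[d,d,d]|\le2\|d\|_x^3$ for all $x$ and $d$. We use the following fact [Nesterov & Nemirovskii, 1994, Theorem 2.1.1]. If $\sigma:=\|d\|_x<1$, then $x+d$ lies in the domain, and for $0\le t\le1$,

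$$(1-t\sigma)^2\nabla^2f(x)\preceq\nabla^2f(x+td)\preceq(1-t\sigma)^{-2}\nabla^2f(x). \tag{16}$$

**Theorem 9** *Let $f$ be self-concordant with domain $S^0$, let $\mathcal N=\mathbb R^n$, and let $B$ be any positive definite matrix. Run FIPP with*

$$d(x,\alpha):=-(\nabla^2f(x)+\alpha B)^{-1}\nabla f(x).$$

*Call $\alpha$ admissible if $\|d(x,\alpha)\|_x\le\frac14$, and stop when $\|\nabla f(x^k)\|_{x^k}^*\le\frac12$. Then the default value is always admissible, and Theorem 5 holds as stated.*

**Proof**

We check (8) and (9) for $\sigma\le\frac14$. The first inequality of (8) is immediate from (16). Integrating (16) once gives

$$\|r\|_x^*\le\sigma\int_0^1\big((1-t\sigma)^{-2}-1\big)\,dt=\frac{\sigma^2}{1-\sigma}.$$

Hence $\|r\|_{x^+}^*\le\sigma^2/(1-\sigma)^2\le\frac19$, and $(\|r\|_{x^+}^*)^2\le\frac4{81}\sigma\le\frac1{20}\sigma$. Integrating (16) twice gives

$$f(x^+)-f(x)-\nabla f(x)d\le-\sigma-\log(1-\sigma)\le\tfrac23\sigma^2 .$$

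If $\sigma_k=0$, the gradient vanishes and the algorithm stops. Lemma 4 follows from (13). The rest of the proofs of Lemmas 1 and 3 and of Theorem 5 is unchanged. □

**Remark 10** *As $\alpha$ increases, $\|d(x,\alpha)\|_x$ decreases continuously from $\|\nabla f(x)\|_x^*$ to zero. So while $\|\nabla f(x)\|_x^*>\frac12$, exactly one $\alpha$ gives $\|d(x,\alpha)\|_x=\frac14$. By Lemma 3 it lies below the default value, and is therefore allowed. With this choice each step depends on the current point alone.*

## 4 Comparison with the unperturbed method

We now set $\alpha=0$ and consider

$$x^{k+1}=x^k+\lambda_k\,d(x^k,0), \tag{17}$$

where the step lengths keep the iterates in $S^0$. They may be chosen with full knowledge of the problem. The ratio tests and the line search in [Setiono, 1990] all give $\lambda_k\in[0,1]$, as do damped Newton steps and backtracking from the unit step.

Both examples below lie in a plane with coordinates $(\xi,\eta)$. We put $h:=\eta-\xi^2$ and write a direction at $(\xi,\eta)$ as $(p,\,2\xi p+v)$. A step of length $\lambda$ then gives

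$$\xi^+=\xi+\lambda p,\qquad h^+=h+\lambda v-(\lambda p)^2. \tag{18}$$

The first example is a polygon approximating a parabola. A polygon approximating a circle was used in [Powell, 1993] to slow down Karmarkar's algorithm. Repeated constraints were used in [Deza et al, 2008] to position the central path.

**Theorem 11** *There is a constant $c_0>0$ with the following property. For every sufficiently large integer $R$, there is a linear program (1) with $n=R^3+2R^2+1$ variables whose barrier function for $\gamma=2$ has a minimizer $x^0$ such that, for $\gamma=1$:*

1. *FIPP with $B=I$, started at $x^0$ as in Theorem 6, finds a $1$-centered pair in $O(\sqrt{n\log n})$ steps.*
2. *Every sequence (17) from $x^0$ with $\lambda_k\in[0,1]$ has $\|\nabla f(x^k)\|_{x^k}^*>\frac12$ for all $k\le c_0n^{2/3}$. None of these iterates belongs to a $1$-centered pair.*

**Proof**

Let $N:=R^2$. Let $\{x\mid Ax=b\}$ be the plane, parametrized by $(\xi,\eta)$, of the vectors whose components are

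$$\ell_j:=\eta-2j\xi+j^2\qquad(j=-N,\dots,N)$$

and $R^3$ copies of $\xi+N$. Let $x^0$ correspond to $(\xi,\eta)=(0,N)$, and let $c:=2(X^0)^{-1}e$. Then $x^0$ is the minimizer for $\gamma=2$, and $(x^0,c)$ is $2$-centered. The components of $x^0$ lie in $[N,N+N^2]$, so $\kappa\le n^2$ for $B=I$. Part 1 follows from Theorem 6.

For $\gamma=1$ we have, up to a constant,

$$f=2Q\eta+2R\xi-R^3\log(\xi+N)-\sum_j\log\ell_j,\qquad Q:=\sum_j\frac1{N+j^2}\le\frac4R .$$

Put $\tau_j:=\xi-j$. Then $\ell_j=h+\tau_j^2$, and the direction $(p,2\xi p+v)$ changes $\ell_j$ at the rate $v+2\tau_jp$. Define

$$S_i:=\sum_j\ell_j^{-i},\qquad T_i:=\sum_j\tau_j\ell_j^{-i}\qquad(i=1,2),$$

$$G:=4Q\xi+2R-\frac{R^3}{\xi+N}-2T_1,\qquad U:=4\sum_j\frac{\tau_j^2}{\ell_j^{2}}+\frac{R^3}{(\xi+N)^2}.$$

The first derivative of $f$ in this direction is $Gp+(2Q-S_1)v$, and the second is $Up^2+4T_2pv+S_2v^2$. So the Newton direction satisfies

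$$S_2v+2T_2p=S_1-2Q, \tag{19}$$

$$Up+2T_2v=-G. \tag{20}$$

Let $W$ be the set of points of $S^0$ with $|\xi|\le N/100$ and $h\le2N$. In $W$ some $j$ has $|\tau_j|\le\frac12$, and therefore $h>-\frac14$. We claim that there is an absolute constant $C$ such that, throughout $W$,

$$|v|\le C(|p|+1)\qquad\text{and}\qquad\|\nabla f(x)\|_x^*>\tfrac12. \tag{21}$$

*Case I: $h<1$.* Some $\ell_j$ is less than $\frac54$, so $S_1\ge\frac45$ and $S_2\ge\frac{16}{25}$. The terms with $|\tau_j|\le1$ have $\ell_j<2$. They contribute at most $2S_2$ to $S_1$ and at most $S_2$ to $|T_2|$. The other terms have $\ell_j\ge\frac34\tau_j^2$ and contribute $O(1)$ to both sums.

Thus $S_1$, $|T_2|$ and $Q$ are all $O(S_2)$, and (19) gives the bound on $v$. Testing the gradient on the direction $(0,1)$ and using $S_2\le S_1^2$, we get

$$\|\nabla f(x)\|_x^*\ge\frac{S_1-2Q}{\sqrt{S_2}}\ge1-\frac{10}R>\frac12 .$$

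*Case II: $1\le h\le2N$.* A sum $\sum_j\phi(\tau_j)$ differs from the integral of $\phi$ over $[\xi-N-\frac12,\ \xi+N+\frac12]$ by at most the total variation of $\phi$. We apply this to

$$\frac1{h+\tau^2},\qquad\frac{\tau}{h+\tau^2},\qquad\frac{\tau}{(h+\tau^2)^2}.$$

Their total variations are $O(h^{-1})$, $O(h^{-1/2})$ and $O(h^{-3/2})$. Their integrals are $O(h^{-1/2})$, $O(1)$ and $O(N^{-2})$. Hence

$$S_1=O(h^{-1/2}),\qquad|T_1|=O(1),\qquad|T_2|=O(h^{-3/2}).$$

At least $\sqrt h$ indices have $|\tau_j|\le\sqrt h$, so $S_2\ge\frac14h^{-3/2}$. Since $\sqrt h\le\sqrt2R$, both $Q$ and $U\le4S_1+2/R$ are $O(h^{-1/2})$. Moreover,

$$G\ge-0.16R+2R-1.02R-O(1)\ge R/2 .$$

Equation (19) now gives $|v|=O(|p|+h)$. Substituting this in (20) gives

$$R/2\le O(h^{-1/2})\,(|p|+1).$$

Therefore $h\le\sqrt2R\sqrt h=O(|p|+1)$, and the bound on $v$ follows. Also $\|\nabla f(x)\|_x^*\ge G/\sqrt U=\Omega(R)$. This proves (21).

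Now let $t_i:=\xi_{i+1}-\xi_i$ and $C_1:=C+C^2/2$. If $x^i\in W$, then (18), (21) and $0\le\lambda_i\le1$ give

$$h_{i+1}\le h_i+C(|t_i|+1)-t_i^2\le h_i+C_1-\tfrac12t_i^2. \tag{22}$$

Suppose that $x^k$ is the first iterate outside $W$, and that $k\le N\min\{1/C_1,10^{-5}\}$. Since $h_0=N$, (22) gives $h_k\le2N$. So we must have $|\xi_k|>N/100$.

Shorten the last step until $|\xi_k|=N/100$. The new point lies in $S^0$ by convexity, and (22) still applies. So the new point lies in $W$, and $h_k>-\frac14$. Summing (22) gives

$$\sum_{i<k}t_i^2\le2\big(N+C_1k+\tfrac14\big)\le5N .$$

By the Cauchy–Schwarz inequality, $(N/100)^2\le5Nk$. This contradicts $k\le10^{-5}N$.

Thus $x^k\in W$ for all $k\le N\min\{1/C_1,10^{-5}\}$. Since $N\ge(n/2)^{2/3}$, part 2 follows from (21). □

For self-concordant functions the separation is quadratic, up to a logarithm, and no upper limit on the step lengths is needed.

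**Proposition 12** *Let $f(\xi,\eta):=\eta-\log(\eta-\xi^2)$. Start at $(R,R^2+1)$ with $R\ge2$, where the gap is $\Delta=R^2$. Newton's method with any nonnegative step lengths needs more than $\Delta/10$ steps to bring the gap below $\Delta/4$. The algorithm of Theorem 9, with $B=I$ and a suitable $\alpha_0$, brings the gap below $1$ in $O(\sqrt{\Delta\log\Delta})$ steps.*

**Proof**

We have $f-\min f=\xi^2+\psi(h)$, with $\psi$ as in the proof of Theorem 6. The first and second directional derivatives are

$$2\xi p+(1-1/h)v\qquad\text{and}\qquad 2p^2/h+v^2/h^2 .$$

So the Newton direction has $p=-\xi h$ and $v=h(1-h)$, and

$$(\|\nabla f(x)\|_x^*)^2=2\xi^2h+(1-h)^2. \tag{23}$$

Let $t_i:=\xi_i-\xi_{i+1}=\lambda_i\xi_ih_i$. While $\xi_i\ge R/2$, (18) gives

$$h_{i+1}\le h_i+\frac{2t_i}R-t_i^2\le h_i+\frac2{R^2}-\frac{t_i^2}2 .$$

Let $k$ be the first index with $\xi_k<R/2$. Before that index the gap is at least $\Delta/4$. Since $h_0=1$ and $h_k>0$,

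$$\frac{R^2}4<k\sum_{i<k}t_i^2\le k\Big(2+\frac{4k}{R^2}\Big).$$

This forces $k>R^2/10$.

The function $f$ is self-concordant, being a linear function plus the logarithmic barrier of a convex quadratic constraint. On the initial level set, $|\xi|\le R$ and $h\le4R^2$, so the Hessian is at least $\mu I$ with $\mu=\Omega(R^{-6})$. At the starting point the Hessian has norm $O(R^2)$, and (23) equals $2R^2$. By (7), some $\alpha_0$ of order $R^3$ is admissible.

Theorem 9 therefore applies with $\Lambda=O(\log R)$. At termination, (23) gives $|1-h|\le\frac12$ and $\xi^2\le\frac14$, so the gap is less than 1. □

## 5 Summary

We have shown that the proximal term in Setiono's subproblem can replace step length control, and that doing so improves the worst case. With the rule (3) and one rescaling per halving of the barrier parameter, each halving costs $O(\sqrt{n\log n})$ linear systems. Without rescaling, the bound also involves the logarithm of the ratio between the largest and smallest variables. The unperturbed method with step lengths at most one can need $\Omega(n^{2/3})$ systems for a single halving.

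All bounds assume exact arithmetic, and we have made no numerical tests. We do not know whether the factor $\sqrt{\log n}$ can be removed, or whether a similar bound holds for steps that go a fixed fraction of the way to the boundary.
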